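# Counting Non-null Hypotheses under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conservative estimation of the fraction of effect sizes above a threshold when Gaussian test statistics have an arbitrary, unknown correlation matrix. With one replicate of the experiment, an estimator that is valid under every correlation must miss a constant fraction of the effects on some instances, even when the statistics are in fact independent. We show that a second replicate removes this obstacle. Our estimator is conservative under every correlation matrix, at all thresholds simultaneously. At fixed confidence, it has the sample complexity that Brennan, Vinayak and Jamieson obtained under independence, with the number of hypotheses replaced by an explicit effective sample size. Its dependence on the significance level is optimal for each fixed number of replicates. The main tool is a Dvoretzky–Kiefer–Wolfowitz inequality for arbitrary Gaussian vectors, which determines the expected uniform error of the empirical CDF up to constants for every correlation matrix.

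## 1 Introduction

The measurements in a large screen are rarely independent. Genes share plates, reagents and processing steps, so their errors move together. This is a serious difficulty for methods that count weak effects without identifying them. Such methods read small distortions in the histogram of test statistics, and correlated noise produces distortions of the same kind.

For example, suppose a scientist measures 10,000 genes, none of which has an effect, and that every pair of Z-scores has correlation 0.01. The estimator of Brennan et al. (2020) retains the effect size distributions whose predicted CDF lies in a Dvoretzky–Kiefer–Wolfowitz (DKW) band around the empirical CDF. At level 0.05, this band has radius 0.014. However, the empirical CDF at zero has standard deviation 0.04. In about a third of such experiments, this one point rules out every distribution that has no positive effects.

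We therefore ask: *"Can the number of effects above a threshold be guaranteed when nothing is known about the correlations, without giving up the power available under independence?"*

One baseline is to estimate the correlation matrix and simulate from it. A pilot experiment has too few replicates for this. The *Drosophila* screen analyzed by Brennan et al. has two, so its sample covariance matrix has rank one.

In this work, we show that the matrix is not needed. The uniform error of the empirical CDF is governed by a single number, and the difference of two replicates gives a confidence bound on that number.

### 1.1 Problem Statement

Effect sizes $\mu_1,\dots,\mu_n$ are drawn iid from an unknown distribution $\nu_*$ on $\mathbb R$. We observe $d+1$ replicates of the whole experiment. Each is the vector $\mu$ plus centered Gaussian noise with a known common variance and an unknown, possibly singular, correlation matrix $\Sigma=(\rho_{ij})$. The noise vectors are independent of each other and of $\mu$. Section 3 allows arbitrary fixed effects.

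Choose units so that the averaged noise has unit variance. After an orthogonal transformation of the replicates, the data are
$$X=\mu+Z\qquad\text{and}\qquad D^{(1)},\dots,D^{(d)},$$
where $Z,D^{(1)},\dots,D^{(d)}$ are iid $\mathcal N(0,\Sigma)$. With two replicates, $X$ is their average and $D^{(1)}$ is half their difference.

Our target is $\zeta_{\nu_*}(\gamma):=\nu_*((\gamma,\infty))$. We call an estimator *conservative* at level $\alpha$ if
$$\mathbb P\big(\exists\gamma:\ \widehat\zeta_n(\gamma)>\zeta_{\nu_*}(\gamma)\big)\le\alpha\qquad\text{for every }\nu_*\text{ and every }\Sigma .$$

Let $\Phi$ and $\phi$ be the standard normal CDF and density. Write $\widehat F_n$ for the empirical CDF of the $X_i$, and $F_\nu(t)=\int\Phi(t-x)\,\nu(dx)$. Dependence enters through
$$\eta^2:=\frac1{n^2}\sum_{i,j}\rho_{ij}^2,\qquad \omega^2:=\frac1{n^2}\sum_{i,j}\big(\rho_{ij}+\rho_{ij}^2\big),\qquad n_{\rm eff}:=\omega^{-2}.$$
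We always have $n^{-1/2}\le\eta\le\omega$. Under independence, $n_{\rm eff}=n/2$. For independent blocks of size $b$ with internal correlation $\rho$, we have $n_{\rm eff}=n/\big(2+(b-1)(\rho+\rho^2)\big)$.

The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

### 1.2 Contributions

- We prove that $\|\widehat F_n-F_{\nu_*}\|_\infty$ has order exactly $n_{\rm eff}^{-1/2}$ for every $\Sigma$, with exponential tails and no logarithmic factor (Theorem 2.1).
- We give a conservative estimator that needs only two replicates, and we bound its error in finite samples in terms of $n_{\rm eff}$ (Theorem 2.2).
- We show that its factor $\alpha^{-2/d}$ in sample complexity is necessary (Lemma 2.3), and that one replicate does not suffice (Lemma 2.4).
- We give a variant with explicit constants that remains valid when the effects are aligned with the correlation structure (Section 3).

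### 1.3 Related Work

**Counting under Independence.** Our estimator uses the optimization problem of Brennan et al. (2020) and changes its radius. Their radius comes from the DKW inequality (Massart, 1990). Ignatiadis & Wager (2022) use such bands for other functionals of $\nu_*$, and our band can be substituted there as well.

**Counting under Dependence.** Jeng (2023) and Bai & Jeng (2025) bound the non-null proportion under general covariance, using the joint null distribution for calibration. Meinshausen & Bühlmann (2005) and Blanchard et al. (2020) calibrate by randomization. This requires enough replicates: two replicates admit only four sign changes, so the smallest sign-flipping $p$-value is $1/4$. Ramdas (2026) allows an arbitrary unknown Gaussian correlation, with the different goal of identifying discoveries under false discovery rate control.

**The Empirical CDF of a Gaussian Vector.** Efron (2010) identified the root mean square correlation as the key quantity in approximations to the covariance of $\widehat F_n$. Azriel & Schwartzman (2015) bound the pointwise mean squared error by the mean absolute correlation, and characterize consistency. Functional limit theorems hold under stationarity (Dehling & Taqqu, 1989) or weak correlation (Delattre & Roquain, 2016).

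The uniform finite-sample bounds we know for general $\Sigma$ have cube-root rates. Bobkov & Götze (2010) give $(\|\Sigma\|_{\rm op}/n)^{1/3}$ up to a logarithm, and Hou (2019) gives $(n^{-2}\sum|\rho_{ij}|)^{1/3}$. Since
$$\omega^2\le 2\min\Big\{\|\Sigma\|_{\rm op}/n,\ n^{-2}\textstyle\sum_{i,j}|\rho_{ij}|\Big\},$$
Theorem 2.1 improves both exponents to $1/2$ for Gaussian vectors. Chaining with second moments alone, as in Rio (2017, Chapter 7), loses a logarithm and gives no exponential tail.

**Proof Techniques.** Lemma A.2 is a finite-sample form of the reduction principle of Dehling & Taqqu, without stationarity. Its proof uses a second-order version of the Maurey–Pisier rotation argument (Pisier, 1986). Nourdin & Nualart (2020) use related representations to bound moments for a single function. Our coordinate-dependent smoothing is in the spirit of Ossiander's (1987) adaptive truncation. The calibration follows the logic of Student's $t$-test.

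## 2 Estimating Effect Sizes under Dependence

Let $d\ge1$. For each contrast $D^{(j)}$, compute
$$M_j=\frac1n\sum_i D_i^{(j)},\qquad Q_j=\frac1n\sum_i\big(D_i^{(j)}\big)^2-1,\qquad\text{and set}\qquad \widehat\omega^2=\frac1d\sum_{j=1}^d\Big(M_j^2+\tfrac12Q_j^2\Big).$$
Since $\mathbb EM_j^2=\omega^2-\eta^2$ and $\mathbb EQ_j^2=2\eta^2$, the statistic $\widehat\omega^2$ is unbiased for $\omega^2$. Our estimator is
$$\widehat\zeta_n(\gamma)=\inf\big\{\zeta_\nu(\gamma):\ \|\widehat F_n-F_\nu\|_\infty\le\widehat\tau\big\},\qquad \widehat\tau=C_0K_{\alpha,d}\,\widehat\omega,\tag{1}$$
where $\inf\emptyset=1$, $C_0$ is a universal constant, and
$$K_{\alpha,d}=\min_{k\in\{1,\dots,d\}}k\,\alpha^{-1/k}.$$
This multiplier is $1/\alpha$ for two replicates. It is at most $e\lceil\log(1/\alpha)\rceil$ once $d\ge\log(1/\alpha)$.

For fixed $d$, the ratio $\widehat\omega/\omega$ does not converge to one as $n$ grows. The estimator only needs this ratio to be rarely small, and we show that this holds uniformly over $\Sigma$.

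### 2.1 Main Results

Our first theorem describes the error that the band must cover.

**Theorem 2.1.** *Let $E_n=\|\widehat F_n-F_{\nu_*}\|_\infty$. For every $n$, $\Sigma$ and $\nu_*$, and all $p\ge1$ and $x>0$,*
$$(\mathbb EE_n^p)^{1/p}\le Cp\,\omega,\qquad\qquad \mathbb P(E_n>x)\le2\exp\big(-c\,x\sqrt{n_{\rm eff}}\big).$$
*Conversely, $\mathbb EE_n\ge c_{\nu_*}\omega$, where $c_{\nu_*}>0$ depends only on $\nu_*$.*

Taking $\nu_*=\delta_0$ gives a statement about any Gaussian vector with standard normal coordinates. Up to universal constants,
$$\mathbb E\,\sup_t\Big|\frac1n\sum_i\mathbf 1\{Z_i\le t\}-\Phi(t)\Big|\ \asymp\ \frac1n\Big(\sum_{i,j}\big(\rho_{ij}+\rho_{ij}^2\big)\Big)^{1/2}.$$

*Proof Sketch.* After removing its linear part, we write the empirical process as an average of Gaussian quadratic forms, one at each spatial scale. Their coefficients are controlled by another process of the original type. Smoothing each coordinate in proportion to its total squared correlation makes the resulting recursion close. Appendix A gives the full proof.

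**Remark 2.1 (The tail is optimal).** Let $\nu_*=\delta_0$ and $\Sigma=(1-\lambda)I+\lambda vv^\top$, where $v$ is a balanced sign vector. Let $n\to\infty$ and then $\lambda\to0$. Conditioning on the common factor $W\sim\mathcal N(0,1)$ and expanding in $\lambda$ shows that $(\widehat F_n(1)-\Phi(1))/\omega$ converges in law to $-\frac12\phi(1)(W^2-1)$. Thus no sub-Gaussian bound in terms of $n_{\rm eff}$ is possible.

To state the guarantee for our estimator, define the separation used by Brennan et al.,
$$\Delta(\gamma,\varepsilon):=\inf\big\{\|F_\nu-F_{\nu_*}\|_\infty:\ \zeta_\nu(\gamma)\le\zeta_{\nu_*}(\gamma)-\varepsilon\big\}.$$

**Theorem 2.2.** *There is a universal $C_0$ such that (1) is conservative at level $\alpha$ for all $n\ge1$, $d\ge1$ and $\alpha\in(0,1)$. Furthermore, with probability at least $1-\delta$, we have $\zeta_{\nu_*}(\gamma)-\widehat\zeta_n(\gamma)\le\varepsilon$ simultaneously for all $\gamma$ and $\varepsilon\in(0,\zeta_{\nu_*}(\gamma)]$ satisfying*
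$$n_{\rm eff}\ \ge\ \frac{C\,K_{\alpha,d}^2\log^2(2/\delta)}{\Delta(\gamma,\varepsilon)^2}.\tag{2}$$

Under known independence, Brennan et al. require $n\ge\log(4/\alpha\delta)/\Delta(\gamma,\varepsilon)^2$. For fixed $\alpha$ and $\delta$, condition (2) at $\Sigma=I$ is within a constant factor of theirs, for every $\nu_*$, $\gamma$ and $\varepsilon$.

We interpret the theorem in their two-spike model,
$$\nu_*=(1-\zeta_*)\delta_0+\zeta_*\delta_{\gamma_*},\qquad \zeta_*,\gamma_*\in(0,1].\tag{3}$$

### 2.2 Global Null Testing

We declare that positive effects exist when $\widehat\zeta_n(0)>0$. This test has level $\alpha$ under every correlation matrix.

**Corollary 2.2.1.** *Under (3), we have $\widehat\zeta_n(0)>0$ with probability at least $1-\delta$ whenever*
$$n_{\rm eff}\ge\frac{CK_{\alpha,d}^2\log^2(2/\delta)}{\zeta_*^2\gamma_*^2}.$$

*Proof.* Following Brennan et al., compare CDFs at $\gamma_*/2$. Every $\nu$ satisfies $F_\nu(\gamma_*/2)\ge\Phi(\gamma_*/2)-\zeta_\nu(0)$, while $F_{\nu_*}(\gamma_*/2)\le\Phi(\gamma_*/2)-\zeta_*\gamma_*/3$. Hence $\Delta(0,\varepsilon)\ge\zeta_*\gamma_*/6$ for $\varepsilon=\zeta_*-\zeta_*\gamma_*/6$. Apply Theorem 2.2. ∎

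For fixed $d$, the required sample size grows like $\alpha^{-2/d}$, compared with $\log(1/\alpha)$ under known independence. No conservative estimator avoids this, even on independent data.

**Lemma 2.3.** *Fix $d\ge1$, $\zeta_*\in(0,1]$ and $L>0$, and consider any estimators that are conservative at level $\alpha$. Suppose that, for infinitely many $n$, they satisfy $\mathbb P(\widehat\zeta_n(0)>0)\ge\frac12$ under (3) with $\Sigma=I$ whenever $L^2\le n\zeta_*^2\gamma_*^2\le4L^2$. Then*
$$L^2\ge(38\alpha)^{-2/d}-1 .$$

The proof is in Appendix C.

### 2.3 The Estimation Problem

Under (3), Brennan et al. (2020, Lemma B.1) show that $\Delta(0,\zeta_*/2)\ge0.01\,\zeta_*\gamma_*^2$. Substituting this into Theorem 2.2 gives the following.

**Corollary 2.2.2.** *Under (3), we have $\widehat\zeta_n(0)\in[\frac12\zeta_*,\zeta_*]$ with probability at least $1-\alpha-\delta$ whenever*
$$n_{\rm eff}\ge\frac{CK_{\alpha,d}^2\log^2(2/\delta)}{\zeta_*^2\gamma_*^4}.$$

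At $\Sigma=I$, both corollaries have the dependence on $\zeta_*$ and $\gamma_*$ that Brennan et al. show to be optimal when independence is known. The next lemma, also proved in Appendix C, shows that the second replicate is essential.

**Lemma 2.4.** *Let $d=0$, $\alpha<\frac12$ and $s=\Phi^{-1}(1-2\alpha)$. Fix $n$, $\gamma$, a distribution $\nu$, and any estimator that is conservative at level $\alpha$. There is a $\theta\ge0$ such that, when $\Sigma=I$ and $\nu_*$ is $\nu$ shifted to the right by $\theta$,*
$$\mathbb P\big(\widehat\zeta_n(\gamma)\le1-F_\nu(\gamma+s)\big)\ge\tfrac12 .$$

For example, take $\alpha=0.05$, $\gamma=0$ and $\nu=\delta_{1/4}$. However large $n$ is, there is an independent instance in which every effect is at least $1/4$, yet the reported fraction is below $0.16$ at least half of the time.

### 2.4 Proof of Theorem 2.2

We use the following bound, proved in Appendix B.

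**Lemma 2.5.** *For every $\Sigma$ and every $x>0$, we have $\mathbb P(|Q_1|\le x)\le2\pi x/\eta$.*

We first show that $\widehat\omega$ is rarely small. Let $V_j=(M_j^2+Q_j^2/2)^{1/2}$. Either the Gaussian variable $M_j$ has variance at least $\omega^2/2$, or $\eta^2\ge\omega^2/2$ and Lemma 2.5 applies. In both cases, $\mathbb P(V_j\le y\omega)\le4\pi y$ for all $y>0$.

We tensorize as in Rudelson & Vershynin (2008). We have
$$\mathbb E\,e^{-V_j^2/(y\omega)^2}=\int_0^\infty2se^{-s^2}\,\mathbb P(V_j\le sy\omega)\,ds\le2\pi^{3/2}y,$$
so Markov's inequality gives
$$\mathbb P(\widehat\omega\le y\omega)\le(2e\pi^{3/2}y)^d\le(31y)^d .$$
Since a probability is at most one, the final bound also holds with any exponent $k\le d$.

Let $k$ attain the minimum in $K_{\alpha,d}$. The variables $\widehat\omega$ and $E_n$ are independent, so Theorem 2.1 gives
$$\mathbb P(E_n>\widehat\tau)\le\mathbb E\Big(\frac{31E_n}{C_0K_{\alpha,d}\,\omega}\Big)^k\le\Big(\frac{31Ck}{C_0K_{\alpha,d}}\Big)^k=\alpha$$
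for $C_0=31C$. When $E_n\le\widehat\tau$, the distribution $\nu_*$ is feasible in (1) for every $\gamma$. This proves that the estimator is conservative.

For the second claim, hypercontractivity (fact (G2) in Appendix A) gives $(\mathbb E\widehat\omega^p)^{1/p}\le p\omega$ for $p\ge2$. Combining this with Theorem 2.1, with probability at least $1-\delta$,
$$\widehat\tau+E_n\le CK_{\alpha,d}\,\omega\log(2/\delta).$$
If the constant in (2) is large enough, the right side is less than $\Delta(\gamma,\varepsilon)$. Every feasible $\nu$ satisfies $\|F_\nu-F_{\nu_*}\|_\infty\le\widehat\tau+E_n$, and therefore $\zeta_\nu(\gamma)>\zeta_{\nu_*}(\gamma)-\varepsilon$. ∎

## 3 Applications to Screens with Fixed Effects

Genes in one pathway may have both similar effects and correlated errors. To cover this case, let $\mu\in\mathbb R^n$ be any fixed vector, and let $\nu_n$ be the empirical distribution of its entries. Then $n\zeta_{\nu_n}(\gamma)$ is the actual number of effects above $\gamma$.

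Take two replicates, and write $D=D^{(1)}$ and $Q=Q_1$. Define
$$\widetilde F_n(t)=\frac1n\sum_i\Phi(t-X_i),\qquad \widetilde F_\nu(t)=\int\Phi\Big(\frac{t-x}{\sqrt2}\Big)\nu(dx),\qquad T^2=\frac1{n^2}\sum_{i,j}D_iD_j\,e^{-(X_i-X_j)^2/2}.$$
Here $\widetilde F_\nu$ is the CDF of a single replicate. The statistic $T\ge0$ measures correlation among hypotheses with similar scores.

**Proposition 3.1.** *Let $\widetilde\tau=\alpha^{-1}\max\{1.5\,T,\ 6|Q|\}$. For every $\mu\in\mathbb R^n$ and every $\Sigma$,*
$$\mathbb P\big(\|\widetilde F_n-\widetilde F_{\nu_n}\|_\infty>\widetilde\tau\big)\le\alpha\qquad\text{and}\qquad \mathbb E\widetilde\tau^2\le\frac{75}{\alpha^2n^2}\sum_{i,j}|\rho_{ij}| .$$

The proof is in Appendix D.

**Remark 3.1.** Using this band in (1) gives simultaneous lower confidence bounds on $\zeta_{\nu_n}(\gamma)$. Under independence, the radius has order $1/(\alpha\sqrt n)$. At fixed confidence, two replicates therefore recover, up to constants, the guarantee of Brennan et al. for one replicate, with no assumption on $\mu$ or $\Sigma$ needed for validity.

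## 4 Discussion and Future Work

We have shown that unknown dependence prevents accurate conservative counting from one replicate. With two replicates and fixed confidence, protection against it costs only a constant factor on independent data. Our results assume Gaussian noise with known marginal variance, independent across replicates. An error shared by all replicates is counted as part of the effect.

Three questions remain. First, we have not evaluated $C_0$ numerically, and the explicit radius of Proposition 3.1 is informative only when $\sqrt n$ is much larger than $1/\alpha$. Practical use calls for sharp constants and, by Lemma 2.3, benefits greatly from a third or fourth replicate.

Second, $n_{\rm eff}$ is the correct sample size for the empirical CDF under every $\Sigma$, but we do not claim that it is optimal for counting under every $\Sigma$. A method that exploits known structure in $\Sigma$ may do better.

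Third, a tail bound that also involves $\|\Sigma\|_{\rm op}$ might interpolate between Theorem 2.1 and the sub-Gaussian tail of the classical DKW inequality.

## References

Azriel, D. and Schwartzman, A. The empirical distribution of a large number of correlated normal variables. *JASA*, 110, 2015.

Bai, J. and Jeng, X. J. Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922, 2025.

Blanchard, G., Neuvial, P., and Roquain, E. Post hoc confidence bounds on false positives using reference families. *Ann. Statist.*, 48, 2020.

Bobkov, S. G. and Götze, F. Concentration of empirical distribution functions with applications to non-i.i.d. models. *Bernoulli*, 16, 2010.

Brennan, J., Vinayak, R. K., and Jamieson, K. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020. arXiv:2002.07297.

Dehling, H. and Taqqu, M. S. The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.*, 17, 1989.

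Delattre, S. and Roquain, E. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli*, 22, 2016.

Efron, B. Correlated z-values and the accuracy of large-scale statistical estimates. *JASA*, 105, 2010.

Hou, J. Empirical process of multivariate Gaussian under general dependence. arXiv preprint, 2019.

Ignatiadis, N. and Wager, S. Confidence intervals for nonparametric empirical Bayes analysis. *JASA*, 117, 2022.

Jeng, X. J. Estimating the proportion of signal variables under arbitrary covariance dependence. *Electron. J. Statist.*, 17, 2023.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.

Meinshausen, N. and Bühlmann, P. Lower bounds for the number of false null hypotheses for multiple testing of associations under general dependence structures. *Biometrika*, 92, 2005.

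Nourdin, I. and Nualart, D. The functional Breuer–Major theorem. *Probab. Theory Relat. Fields*, 176, 2020.

Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15, 1987.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206, 1986.

Ramdas, A. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

Rudelson, M. and Vershynin, R. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

## A Proof of Theorem 2.1

For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For functions on $\mathbb R$, $\|\cdot\|_{L^1}$ refers to Lebesgue measure. We let $N\sim\mathcal N(0,1)$ and write $\phi_h$ for the $\mathcal N(0,h^2)$ density.

The appendices use four standard facts about a standard Gaussian vector $W$.

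- **(G1) Concentration.** If $F$ is $\ell$-Lipschitz, then $\|F(W)-\mathbb EF(W)\|_p\le C\ell\sqrt p$.
- **(G2) Hypercontractivity.** If $F$ is a polynomial of degree at most two, then $\|F(W)\|_p\le p\|F(W)\|_2$ for $p\ge2$.
- **(G3) Poincaré's inequality.** For smooth $F$, $\operatorname{Var}F(W)\le\mathbb E|\nabla F(W)|^2$.
- **(G4) Prékopa's theorem.** If $F$ is convex, then $y\mapsto\mathbb P(F(W)\le y)$ is log-concave.

### A.1 Useful Lemmas

For a bounded function $f$, remove its constant and linear Hermite components by setting
$$f^\circ(z)=f(z)-\mathbb Ef(N)-z\,\mathbb E[Nf(N)].$$
The first lemma decomposes $f^\circ$ by scale.

**Lemma A.1.** *Suppose $f'$ is smooth and compactly supported. For $h\in(0,1)$, put $r=1-h^2$ and $k_h=h^2f''*\phi_h$. Then, for every $z$,*
$$f^\circ(z)=2\int_0^1\mathbb E\Big[k_h\big(\sqrt r\,(\sqrt r z+hN)\big)\big((hz-\sqrt rN)^2-1\big)\Big]\frac{dh}h .$$

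*Proof.* Both sides are linear in $f$ and vanish on constants. By Fourier inversion of the Schwartz function $f'$ and Fubini's theorem, it suffices to check $f(z)=e^{\mathrm i\xi z}$.

In this case, $k_h(y)=-h^2\xi^2e^{-h^2\xi^2/2}e^{\mathrm i\xi y}$. Let $\psi(r)=\exp\big(\mathrm i\xi rz-\xi^2(1-r^2)/2\big)$. For a polynomial $P$, we have $\mathbb E[e^{aN}P(N)]=e^{a^2/2}\,\mathbb EP(N+a)$. Taking $a=\mathrm i\xi h\sqrt r$, the expectation in the lemma equals
$$-h^4\xi^2\big((z-\mathrm i\xi r)^2-1\big)\psi(r)=h^4\psi''(r).$$
The right side of the lemma is therefore
$$\int_0^1(1-r)\psi''(r)\,dr=\psi(1)-\psi(0)-\psi'(0)=f^\circ(z).\qquad∎$$

Let $\mathcal V$ be the class of functions $g(z)=\int\mathbf 1\{z\le s\}\,\lambda(ds)$, where $\lambda$ is a signed measure of total variation at most one. Write $g_t(z)=g(z-t)$ and $g_t^\circ=(g_t)^\circ$. The next lemma is the central estimate.

**Lemma A.2.** *For every $\Sigma$, all $g_1,\dots,g_n\in\mathcal V$ and all $p\ge2$,*
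$$\Big\|\sup_t\Big|\frac1n\sum_ig_{i,t}^\circ(Z_i)\Big|\Big\|_p\le Cp\,\eta .$$

*Proof.* Fix $\Sigma$ and $p$, and put $u=p\eta$. Let $A$ be the supremum of the left side over all $g_1,\dots,g_n\in\mathcal V$. It is finite because $|g_t^\circ(z)|\le2+|z|$. We will show that
$$A\le Cu\,(1+A/u)^{1/4},\tag{4}$$
which implies $A\le Cu$.

Split each signed measure into its positive and negative parts. Each part gives an average of functions $a_i\mathbf 1\{z\le s_i\}$ with $a_i\in[0,1]$. By Minkowski's inequality, at the cost of a factor of two, it suffices to bound the left side for $g_i=a_i\mathbf 1\{\cdot\le s_i\}$.

**Step 1: Weights.** For $h\in(0,1]$, define
$$w_i=\frac{\sum_j\rho_{ij}^2}{n^2\eta^2},\qquad h_i=nu\,w_i,\qquad q_i(h)=\frac{\min(h,h_i)}{nu}=w_i\min(1,h/h_i).$$
The $w_i$ are positive and sum to one. Thus $\sum_iq_i(h)\le1$ and $q_i(h)\le h/(nu)$, so $\sum_iq_i(h)^2\le1/(nu)$.

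Write $Z=\Sigma^{1/2}W$. Since $\|\Sigma\|_{\rm op}\le n\eta$, the function $\sum_iq_i(h)|Z_i|$ is Lipschitz in $W$ with constant at most $(\eta/u)^{1/2}=p^{-1/2}$. Its mean is at most one. By (G1),
$$\Big\|\sum_iq_i(h)(1+|Z_i|)\Big\|_p\le C.\tag{5}$$

**Step 2: Smoothing.** Fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Set
$$f_i^+(z)=a_i\,\chi\Big(\frac{z-s_i}{h_i}\Big),\qquad f_i^-(z)=a_i\,\chi\Big(\frac{z-s_i}{h_i}+1\Big).$$
Then $f_i^-\le g_i\le f_i^+$. Each difference $e=|f_{i,t}^\pm-g_{i,t}|$ is at most one and is supported on an interval of length $h_i$. Hence $\mathbb Ee(N)$ and $|\mathbb E[Ne(N)]|$ are at most $\min(1,h_i)=nu\,q_i(1)$, and
$$(f_{i,t}^-)^\circ(z)-nu\,q_i(1)(1+|z|)\ \le\ g_{i,t}^\circ(z)\ \le\ (f_{i,t}^+)^\circ(z)+nu\,q_i(1)(1+|z|).$$
By (5), the error terms contribute at most $Cu$. It remains to treat $f_i=f_i^+$ and $f_i=f_i^-$, and the argument is the same for both.

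**Step 3: Decoupling.** Let $\widetilde Z$ be an independent copy of $Z$. For each $h$, with $r=1-h^2$, the vectors
$$Z'=\sqrt rZ+h\widetilde Z,\qquad Z''=hZ-\sqrt r\widetilde Z$$
are independent and have law $\mathcal N(0,\Sigma)$. Define
$$k_i=h^2f_i''*\phi_h,\qquad b_i(t)=k_i(\sqrt rZ_i'-t),\qquad \Gamma(b)=\frac1n\sum_ib_i\big((Z_i'')^2-1\big).$$
Lemma A.1, applied to each coordinate, gives
$$\frac1n\sum_if_{i,t}^\circ(Z_i)=2\int_0^1\mathbb E\big[\Gamma(b(t))\mid Z\big]\,\frac{dh}h .$$
By the inequalities of Jensen and Minkowski,
$$\Big\|\sup_t\Big|\frac1n\sum_if_{i,t}^\circ(Z_i)\Big|\Big\|_p\le2\int_0^1\Big\|\sup_t|\Gamma(b(t))|\Big\|_p\frac{dh}h.\tag{6}$$

We have $\|f_i'\|_{L^1}\le1$ and $\|f_i''\|_\infty\le C/h_i^2$. Using also $k_i=h^2f_i'*\phi_h'$, we obtain
$$\|k_i\|_\infty\le C\min(1,h/h_i),\qquad \|k_i\|_{L^1}\le Ch,\qquad\|k_i'\|_{L^1}\le C.\tag{7}$$

**Step 4: Chaining at one scale.** Fix $h$ and condition on $Z'$. Let $|b|_w^2=\sum_iw_ib_i^2$ and $R=\sup_t|b(t)|_w$. By (7), $R\le C$. For a fixed vector $b$,
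$$\mathbb E\,\Gamma(b)^2=\frac2{n^2}\sum_{i,j}\rho_{ij}^2b_ib_j\le2\eta^2|b|_w^2,$$
where we used $2b_ib_j\le b_i^2+b_j^2$. By (G2), $\|\Gamma(b)\|_m\le Cm\eta|b|_w$ for every $m\ge2$.

For $s<t$, (7) gives
$$|b(t)-b(s)|_w^2\le C\int_s^t\sum_iw_i|b_i'(y)|\,dy,$$
and the integral over all of $\mathbb R$ is at most $C$. Consequently, the curve $\{b(t)\}$ has a $2^{-j}R$-net with at most $C4^j/R^2$ points, for each $j\ge1$. (If $R=0$, there is nothing to bound.)

Starting from zero, write each $b(t)$ as a telescoping sum along these nets. The increments at stage $j$ have norm at most $3\cdot2^{-j}R$, and they take at most $J_j=(C4^j/R^2)^2$ values. The $L^p$ norm of a maximum of $J$ variables is at most $e$ times their largest $L^{p+\log J}$ norm. Therefore
$$\Big(\mathbb E\big[\sup_t|\Gamma(b(t))|^p\,\big|\,Z'\big]\Big)^{1/p}\le C\eta R\sum_{j\ge1}2^{-j}(p+\log J_j)\le Cu\sqrt R.\tag{8}$$

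**Step 5: The radius is controlled by $A$.** Suppose $h\le\frac12$, and put $G_i(z)=w_i\,k_i(\sqrt rz)^2$. Then
$$R^2=\sup_t\sum_iG_{i,t}(Z_i').$$
Each $G_i$ vanishes at infinity. By (7),
$$\|G_i'\|_{L^1}\le Cq_i(h)\le\frac{Ch}{nu},\qquad\qquad \|G_i\|_{L^1}\le Ch\,q_i(h).$$
The first bound says that $G_i$ is $Ch/(nu)$ times a member of $\mathcal V$. Since $\phi(x)$ and $|x|\phi(x)$ are at most one, the second gives
$$G_{i,t}(z)\le G_{i,t}^\circ(z)+Ch\,q_i(h)(1+|z|).$$
The definition of $A$ and (5) now yield
$$\|R^2\|_p\le Ch\,(1+A/u).$$
This also holds for $h>\frac12$, because $R\le C$.

**Conclusion.** Since $\|\sqrt R\|_p\le\|R^2\|_p^{1/4}$, the bound (8) shows that the right side of (6) is at most
$$Cu\,(1+A/u)^{1/4}\int_0^1h^{-3/4}\,dh .$$
Adding the error from Step 2 proves (4). ∎

### A.2 Upper Bound

It suffices to take $p\ge2$. Let $\widehat G_n$ be the empirical CDF of the $Z_i$. For $g=\mathbf 1\{\cdot\le0\}$, we have
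$$g_t^\circ(z)=\mathbf 1\{z\le t\}-\Phi(t)+\phi(t)z .$$
The average of the $Z_i$ is centered Gaussian with variance at most $\omega^2$. Lemma A.2 therefore shows that $\|\widehat G_n-\Phi\|_\infty$ has $L^p$ norm at most $Cp\omega$.

Given $Z$, the $X_i$ are independent, and
$$\bar F(t):=\mathbb E[\widehat F_n(t)\mid Z]=\int\widehat G_n(t-x)\,\nu_*(dx).$$
Thus $\|\bar F-F_{\nu_*}\|_\infty\le\|\widehat G_n-\Phi\|_\infty$.

To bound $\|\widehat F_n-\bar F\|_\infty$, symmetrize conditionally on $Z$ and sort the $X_i$. Its $L^p$ norm is at most $2/n$ times that of the maximal absolute value of an $n$-step simple random walk. By the inequalities of Doob and Khintchine, this is at most $C\sqrt{p/n}\le Cp\omega$.

This proves the moment bound. The tail bound follows from Markov's inequality with $p$ proportional to $x/\omega$.

### A.3 Lower Bound

Fix $t$. The inner product of $z\mapsto\nu_*((-\infty,t-z])$ with the $k$th monic Hermite polynomial is $(-1)^kF_{\nu_*}^{(k)}(t)$. Projecting $\bar F(t)$ onto the first two Gaussian chaoses gives
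$$\mathbb EE_n^2\ge\operatorname{Var}\bar F(t)\ge F_{\nu_*}'(t)^2\,(\omega^2-\eta^2)+\tfrac12F_{\nu_*}''(t)^2\,\eta^2 .$$
The density $F'_{\nu_*}$ is positive and nonconstant, so there is a $t$ at which both coefficients are positive. Hence $\mathbb EE_n^2\ge c'_{\nu_*}\omega^2$. By Hölder's inequality and the upper bound with $p=4$,
$$\mathbb EE_n\ge\frac{(\mathbb EE_n^2)^{3/2}}{(\mathbb EE_n^4)^{1/2}}\ge c_{\nu_*}\omega .\qquad∎$$

## B Proof of Lemma 2.5

Write $Q=Q_1$, and let $H$ be its CDF. This function is continuous, and it is log-concave by (G4). Since $\mathbb EQ=0$, we have $\frac12\mathbb E|Q|=\int_{-\infty}^0H(y)\,dy$. We first show that
$$\mathbb P(|Q|\le x)\le\frac{4x}{\mathbb E|Q|}.\tag{9}$$

If $H(-x)=0$, then $\mathbb E|Q|\le2x$ and (9) is trivial. It is also trivial if $H(x)=H(-x)$. Otherwise, let
$$g=\frac1{2x}\log\frac{H(x)}{H(-x)}>0 .$$
Log-concavity gives $H(y)\le e^{g(y+x)}$ for $y\le-x$, so $\frac12\mathbb E|Q|\le x+1/g$. Using $e^{-2s}\ge(1-s)/(1+s)$ for $s\ge0$,
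$$H(x)-H(-x)\le1-e^{-2xg}\le\frac{2x}{x+1/g}\le\frac{4x}{\mathbb E|Q|}.$$

It remains to bound $\mathbb E|Q|$ from below. The eigenvalues $\lambda_k$ of $\Sigma/n$ satisfy $\sum_k\lambda_k^2=\eta^2$, so
$$|\mathbb Ee^{\mathrm i\xi Q}|=\prod_k(1+4\xi^2\lambda_k^2)^{-1/4}\le(1+4\xi^2\eta^2)^{-1/4}.$$
Substituting $s=2\eta\xi$ and integrating by parts,
$$\mathbb E|Q|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos\xi Q}{\xi^2}\,d\xi\ \ge\ \frac{2\eta}\pi\int_0^\infty(1+s^2)^{-5/4}\,ds\ \ge\ \frac{2\eta}\pi .$$
The last step uses $\int_0^\infty(1+s^2)^{-3/2}ds=1$. Combining this with (9) proves the lemma. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Lemma 2.3

Let $v=n^{-1/2}(1,\dots,1)$. We compare two laws for the data, in each of which the $d+1$ vectors are independent.

- Under $P_y$, we have $X\sim\mathcal N(yv,I)$ and $D^{(j)}\sim\mathcal N(0,I)$.
- Under $P_*$, all the vectors have law $\mathcal N(0,I+L^2vv^\top)$.

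Consider (3) with $\Sigma=I$ and $\gamma_*=y/(\zeta_*\sqrt n)$, where $y\in[L,2L]$. The $\chi^2$ divergence of one coordinate $X_i$ from $\mathcal N(y/\sqrt n,1)$ is $\mathbb Ee^{UU'}-1$, where $U$ and $U'$ are independent copies of $\mu_i-\mathbb E\mu_i$. This is $O(\gamma_*^4)=O(n^{-2})$. The law of the data is therefore within $o(1)$ of $P_y$ in total variation, uniformly in $y$.

Next, consider $\nu_*=\delta_0$ with the correlation matrix $\Sigma=(1-L^2/n)I+L^2vv^\top$. This matrix differs from $I+L^2vv^\top$ by $(L^2/n)I$, so the KL divergence of the data from $P_*$ is $O(1/n)$.

Let $B=\{\widehat\zeta_n(0)>0\}$. Along the given sequence of $n$, it follows that
$$P_*(B)\le\alpha+o(1),\qquad \frac1L\int_L^{2L}P_y(B)\,dy\ge\frac12-o(1).$$

The uniform density on $[L,2L]$ is at most $\sqrt{2\pi}\,e^2<19$ times the $\mathcal N(0,L^2)$ density. Mixing $\mathcal N(yv,I)$ over $y\sim\mathcal N(0,L^2)$ gives $\mathcal N(0,I+L^2vv^\top)$. Also, the density of $\mathcal N(0,I)$ is at most $\sqrt{1+L^2}$ times that of $\mathcal N(0,I+L^2vv^\top)$. Hence
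$$\frac1L\int_L^{2L}P_y(B)\,dy\le19\,(1+L^2)^{d/2}P_*(B).$$
Letting $n\to\infty$ gives $(1+L^2)^{d/2}\ge1/(38\alpha)$. ∎

### C.2 Proof of Lemma 2.4

Let $U_i\sim\nu$ and $N_i,W\sim\mathcal N(0,1)$ be independent. Consider the instance with effects $\mu_i=U_i+N_i-s$ and perfectly correlated noise $Z_i=W$. Its fraction of effects above $\gamma$ is $1-F_\nu(\gamma+s)$, so the estimator exceeds this value with probability at most $\alpha$.

The data are $X_i=U_i+(W-s)+N_i$. Given $W=s+\theta$, they have exactly the law of the independent instance with shift $\theta$. Suppose the lemma failed for every $\theta\ge0$. Then the probability of exceeding $1-F_\nu(\gamma+s)$ would be greater than $\frac12\mathbb P(W\ge s)=\alpha$, a contradiction. ∎

## D Proof of Proposition 3.1

**Bounding the error.** Let $\widetilde E=\|\widetilde F_n-\widetilde F_{\nu_n}\|_\infty$ and $\widehat\varphi(\xi)=\frac1n\sum_je^{\mathrm i\xi X_j}$. Since $\mathbb E\widetilde F_n=\widetilde F_{\nu_n}$, Fourier inversion gives
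$$\widetilde E\le\frac1{\sqrt{2\pi}}\int\frac{|\widehat\varphi(\xi)-\mathbb E\widehat\varphi(\xi)|}{|\xi|}\,\phi(\xi)\,d\xi .$$
By (G3), applied to real and imaginary parts,
$$\mathbb E|\widehat\varphi(\xi)-\mathbb E\widehat\varphi(\xi)|^2\le\xi^2\,\mathbb E\Big|\frac1n\sum_jD_je^{\mathrm i\xi X_j}\Big|^2 .$$
We also have $T^2=\int\big|\frac1n\sum_jD_je^{\mathrm i\xi X_j}\big|^2\phi(\xi)\,d\xi$. Jensen's inequality now gives
$$\mathbb E\widetilde E^2\le\frac{\mathbb ET^2}{2\pi}.\tag{10}$$

**The conditional scale of $T$.** Choose real unit vectors $e_j$ with Gram matrix $\Sigma$. In the Hilbert space $L^2(\phi;\mathbb C^n)$, define $\Xi(\xi)=\frac1n\sum_je^{\mathrm i\xi X_j}e_j$. Then $v:=\|\Xi\|$ satisfies $v^2=\mathbb E[T^2\mid X]$.

The covariance of $e^{\mathrm i\xi X_j}$ and $e^{\mathrm i\xi X_k}$ has modulus $e^{-\xi^2}|e^{\xi^2\rho_{jk}}-1|\le|\rho_{jk}|$. Writing $m=\|\mathbb E\Xi\|$, we obtain
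$$\mathbb E\|\Xi-\mathbb E\Xi\|^2\le\eta^2,\qquad \mathbb ET^2\le m^2+\eta^2 .$$

Let $\bar v=\max(v,\eta)$. The triangle inequality gives $m/\bar v\le1+\|\Xi-\mathbb E\Xi\|/\eta$, and so $\mathbb E[(m^2+\eta^2)/\bar v^2]\le5$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbb E[\widetilde E/\bar v]\le\sqrt{5/(2\pi)}<0.9 .$$

**Coverage.** Given $X$, the variable $T^2$ is a positive semidefinite Gaussian quadratic form with mean $v^2$. Hence
$$\mathbb P(T\le x\mid X)\le\sqrt e\;\mathbb E\big[e^{-T^2/(2x^2)}\mid X\big]\le\sqrt e\,(1+v^2/x^2)^{-1/2}\le\sqrt e\,x/v .$$
Since $Q$ is independent of $X$, combining this with Lemma 2.5 gives
$$\mathbb P\big(\max\{1.5\,T,\,6|Q|\}\le x\mid X\big)\le1.1\,x/\bar v .$$
Take $x=\alpha\widetilde E$, which is a function of $X$, and average over $X$. We obtain $\mathbb P(\widetilde E>\widetilde\tau)\le0.99\,\alpha$.

**Size of the radius.** Both $\mathbb ET^2$ and $\eta^2$ are at most $n^{-2}\sum_{i,j}|\rho_{ij}|$. Therefore
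$$\alpha^2\,\mathbb E\widetilde\tau^2\le2.25\,\mathbb ET^2+72\,\eta^2\le\frac{75}{n^2}\sum_{i,j}|\rho_{ij}| .\qquad∎$$
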